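\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{assumption}[Theo]{Assumption}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\fh}{\widehat f_{m,n,T}}
\newcommand{\ft}{\widetilde f_{m,n}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\MISE}{MISE}

\title{\bf Bernstein Estimation of the Density of Random Jump Intensities:\\ a Short Proof of the Risk Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
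\maketitle

\begin{abstract}
This paper gives a short proof of Fathallah's theorem on the bias, variance and mean integrated squared error (MISE) of the Bernstein estimator of the density of random jump intensities in a basic affine jump-diffusion (BAJD). We write the second moment of the Bernstein kernel as one Fourier integral, keeping the unknown density inside the integrand. A single Gaussian bound is integrable in both the frequency and the evaluation point, so dominated convergence gives the pointwise and the integrated variance together. The argument needs no local limit theorem, Stirling formula, combinatorial identity or boundary decomposition. The same bound gives asymptotic normality. We also prove the first-stage limit theorems and, as an independent complement, an exact formula for the integrated variance.
\end{abstract}

\noindent\textbf{Keywords:} Basic affine jump-diffusion; random effects; Bernstein polynomials; density estimation; Fourier inversion.

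\noindent\textbf{Mathematics Subject Classification 2020:} 62G07; 62G20; 60F05; 41A36.

\section{Introduction}

Stochastic differential equations with random effects describe populations whose members obey the same dynamics with different, unobserved coefficients. The density of these coefficients is often estimated in two stages: one estimates each coefficient from its own trajectory and then smooths the estimates. See \cite{Delattre} for a review, and \cite{CFS} for Bernstein smoothing in a fractional model.

The BAJD process of Duffie and G\^arleanu \cite{DG} adds positive compound Poisson jumps to the Cox--Ingersoll--Ross diffusion. Fathallah \cite{F} makes the jump intensity a random effect, estimates it by the observed jump frequency, and applies Bernstein smoothing. We take as the main theorem of that paper its Theorem~2.5, which expands the bias, variance and MISE of the resulting estimator. The other three theorems of its Section~2 concern the first stage and asymptotic normality. We prove all four in full, and keep their numbers.\footnote{We refer throughout to the version of \cite{F} whose title is given in the bibliography. Another version of the same arXiv record, \emph{Minimax Rates for Poisson Mixing Density Estimation under Polynomial Exposures}, studies horizons growing with the sample size. We do not address those results, or the estimation of the jump-size parameter.}

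For directly observed data, the Bernstein estimator and its pointwise bias and variance go back to Vitale \cite{Vitale}. Asymptotic normality is treated in \cite{BCC}, the MISE in \cite{Leblanc}, and the extension to the simplex in \cite{O21}. The difficulty lies in the variance. One must evaluate $\sum_k \bar f_k\,p_k(u)^2$, where the $p_k(u)$ are binomial probabilities and the $\bar f_k$ are cell averages of the density. One must then integrate in $u$, although the normalized limit can be unbounded at $0$ and $1$.

In \cite{F}, the pointwise limit comes from a local limit theorem, a near--far splitting and a binomial tail bound. The integrated limit has a separate proof, by Beta integrals, uniform Stirling estimates, Riemann sums and a boundary estimate. The shortest earlier route known to us is that of Leblanc and Johnson \cite{LJ}, Leblanc \cite{Leblanc} and Ouimet \cite{O18,O21}. It first replaces $\bar f_k$ by the value of the density at $u$ and bounds the error. It then applies a local limit theorem to $\sum_kp_k(u)^2$, evaluates the integral of this sum by Beta integrals, the Chu--Vandermonde convolution and Gamma-function asymptotics, and concludes by uniform integrability; see \cite[Lemma~4.1 and Proposition~4.2]{O18}. Uniform bounds such as those of \cite{BCV,Rasa} can replace the last two steps, but they need their own proofs and leave the first two in place.

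Our proof replaces these steps by one identity, \eqref{eq:fourier}, and one dominating function, \eqref{eq:dom}. We apply Fourier inversion directly to the weighted sum. The boundary then needs no attention beyond the integrability of $(u(1-u))^{-1/2}$.

The tools are classical. Fourier inversion is the usual way to prove local limit theorems. For a constant density, \eqref{eq:fourier} is Parseval's formula for $\sum_kp_k(u)^2$, used by Gavrea and Ivan \cite{GI}; see also \cite{Rasa}. Bounding binomial probabilities through the modulus of the characteristic function is done in \cite{BCV}. Our contribution is to use these tools with the weight present and jointly in $u$. For the bias we follow Voronovskaya's argument \cite{Lorentz}, with a random variable that also appears in the appendix of \cite{F}. The first-stage and Lindeberg arguments are condensed from \cite{F}.

Section~\ref{sec:model} contains the model and the four theorems. Section~\ref{sec:exact}, which is not needed for them, gives the exact integrated variance. Appendix~\ref{app} proves the two auxiliary lemmas.

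\section{BAJD random-effect model and two-stage estimation}\label{sec:model}

\subsection{The model with a random jump intensity}

For $i=1,\dots,n$, we observe on $[0,T]$ the solution of
\[
\dd Y^{(i)}_t=(a-bY^{(i)}_t)\dd t+\sigma\sqrt{Y^{(i)}_t}\dd W^{(i)}_t+\dd J^{(i)}_t,
\qquad Y_0^{(i)}=y_0,
\]
where $a,b,\sigma,y_0>0$ and $W^{(i)}$ is a Brownian motion. Given the random effect $C_i$, the process $J^{(i)}$ is compound Poisson with rate $C_i$ and positive jumps, whose law is common to all trajectories. Its counting process $N^{(i)}$ is observed, because $Y^{(i)}$ and $J^{(i)}$ have the same jumps.

\begin{assumption}\label{a1}
The effects $C_1,\dots,C_n$ are i.i.d.\ with density $f$. Given these effects, the trajectories are independent and $N^{(i)}$ is a Poisson process of rate $C_i$.
\end{assumption}

\begin{assumption}\label{a2}
The density $f$ vanishes outside $[0,1]$, and its restriction to $[0,1]$ belongs to $C^2([0,1])$.
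\end{assumption}

\subsection{Estimation of the individual intensities}

The extended maximum likelihood estimator of $C_i$ is $\widehat C_{i,T}:=N_T^{(i)}/T$, and its constrained version is $\widehat C^{\mathcal C}_{i,T}:=\min\{\widehat C_{i,T},1\}$. Only these formulas will be used. Write $\mathbb P_c$ and $\E_c$ for probability and expectation given $C_i=c$.

\begin{Theo}\label{t:mle}
Under Assumptions~\ref{a1} and~\ref{a2}, for each $i$ and as $T\to\infty$, we have $\widehat C_{i,T}\to C_i$ almost surely, and $\sqrt T(\widehat C_{i,T}-C_i)\to\sqrt{C_i}\,Z$ stably with respect to $\sigma(C_i)$, where $Z$ is standard normal and independent of $C_i$. Under $\mathbb P_c$, for every $c\in(0,1]$, the variable $\sqrt T(\widehat C_{i,T}-c)$ converges in distribution to $\mathcal N(0,c)$.
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{t:mle}]
Under $\mathbb P_c$, these are the strong law and the central limit theorem for a Poisson process. Integrating over $c$ gives the almost sure statement. For bounded Borel $h$ and bounded continuous $g$, bounded convergence gives
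\[
\int_0^1h(c)\,\E_c\bigl[g\bigl(\sqrt T(\widehat C_{i,T}-c)\bigr)\bigr]f(c)\dd c
\longrightarrow \E\bigl[h(C_i)\,g(\sqrt{C_i}\,Z)\bigr],
\]
which is the stable convergence.
\end{proof}

\subsection{Bernstein estimation of the common density}

For $m\ge1$, $0\le k\le m-1$ and $u\in[0,1]$, set
\[
p_k(u):=\binom{m-1}{k}u^k(1-u)^{m-1-k},\qquad
H_m(u,x):=m\sum_{k=0}^{m-1}p_k(u)\,\ind_{\left(\frac km,\frac{k+1}m\right]}(x).
\]
The ideal and feasible estimators of \cite{F} can be written as
\[
\ft(u)=\frac1n\sum_{i=1}^nH_m(u,C_i),\qquad
\fh(u)=\frac1n\sum_{i=1}^nH_m\bigl(u,\widehat C^{\mathcal C}_{i,T}\bigr).
\]
Let $F_n$ and $\widehat F_{n,T}$ be the empirical distribution functions of the $C_i$ and of the $\widehat C^{\mathcal C}_{i,T}$. The next theorem removes the first stage.

\begin{Theo}\label{t:first}
Under Assumptions~\ref{a1} and~\ref{a2}, fix $m,n\ge1$. Almost surely, as $T\to\infty$, we have $\max_{i\le n}|\widehat C^{\mathcal C}_{i,T}-C_i|\to0$ and $\widehat F_{n,T}\to F_n$ at every continuity point of $F_n$. Moreover, almost surely, $\fh=\ft$ on $[0,1]$ for all sufficiently large $T$.
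\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{t:first}]
The first claim follows from Theorem~\ref{t:mle}, since $C_i\le1$. On that event, for any $x\notin\{C_1,\dots,C_n\}$, each $\widehat C^{\mathcal C}_{i,T}$ eventually lies on the same side of $x$ as $C_i$. This proves the second claim. Taking $x=0,1/m,\dots,1$, which the $C_i$ avoid almost surely, proves the third.
\end{proof}

Define
\[
\beta(u):=\tfrac12\bigl[(1-2u)f'(u)+u(1-u)f''(u)\bigr],\qquad
\psi(u):=\frac1{\sqrt{4\pi u(1-u)}},
\]
and put $A_f:=\int_0^1f\psi$ and $B_f:=\int_0^1\beta^2$. Both constants are finite. The ideal estimator is an average of $n$ independent copies of
\[
\xi_m(u):=H_m(u,C_1).
\]
The two lemmas below describe this variable. They do not involve $n$, and they are proved in Appendix~\ref{app}.

\begin{lemm}\label{l:bias}
If $f\in C^2([0,1])$, then $m\bigl(\E\xi_m(u)-f(u)\bigr)\to\beta(u)$ uniformly on $[0,1]$ as $m\to\infty$.
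\end{lemm}

\begin{lemm}\label{l:var}
If $f\in C([0,1])$, then, as $m\to\infty$,
\[
m^{-1/2}\Var\xi_m(u)\to f(u)\psi(u)\quad(0<u<1),\qquad
m^{-1/2}\int_0^1\Var\xi_m(u)\dd u\to A_f.
\]
Moreover, $0\le\xi_m(u)\le\pi\psi(u)\sqrt m$ for $m\ge2$ and $0<u<1$.
\end{lemm}

We now come to the main theorem. For an estimator $g$ of $f$, write $\Bias g(u):=\E g(u)-f(u)$ and $\MISE(g):=\E\int_0^1(g-f)^2$.

\begin{Theo}\label{t:main}
Under Assumptions~\ref{a1} and~\ref{a2}, for each $u\in(0,1)$,
\begin{align}
\lim_{T\to\infty}\Bias\fh(u)&=\frac{\beta(u)}m+o(m^{-1}),\label{eq:bias}\\
\lim_{T\to\infty}\Var\fh(u)&=\frac{\sqrt m}{n}f(u)\psi(u)+o\Bigl(\frac{\sqrt m}n\Bigr),\label{eq:var}\\
\lim_{T\to\infty}\MISE(\fh)&=A_f\frac{\sqrt m}n+\frac{B_f}{m^2}+o\Bigl(\frac{\sqrt m}n\Bigr)+o(m^{-2}),\label{eq:mise}
\end{align}
as $m\to\infty$, uniformly in $n\ge1$. In particular, \eqref{eq:mise} tends to zero if $m=m_n\to\infty$ and $\sqrt{m_n}/n\to0$. If $A_f,B_f>0$, its leading part is minimized at $m_{\rm opt}=(4B_fn/A_f)^{2/5}$, and the resulting MISE is of order $n^{-4/5}$.
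\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{t:main}]
Both estimators take values in $[0,m]$, and $f$ is bounded. By Theorem~\ref{t:first} and bounded convergence, the three limits in $T$ are the bias, variance and MISE of $\ft$, namely
\[
\E\xi_m(u)-f(u),\qquad \frac1n\Var\xi_m(u),\qquad
\frac1n\int_0^1\Var\xi_m+\int_0^1(\E\xi_m-f)^2.
\]
Lemmas~\ref{l:bias} and~\ref{l:var} give \eqref{eq:bias}--\eqref{eq:mise}; the uniformity in Lemma~\ref{l:bias} allows us to square and integrate. Finally, the arithmetic--geometric mean inequality gives
\[
4\cdot\frac{A_f\sqrt m}{4n}+\frac{B_f}{m^2}\ \ge\ 5\Bigl(\frac{A_f^4B_f}{4^4}\Bigr)^{1/5}n^{-4/5},
\]
with equality exactly at $m_{\rm opt}$. Rounding $m_{\rm opt}$ to an integer changes the value by a factor $1+o(1)$.
\end{proof}

The same two lemmas give the limit distribution.

\begin{Theo}\label{t:clt}
Under Assumptions~\ref{a1} and~\ref{a2}, let $u\in(0,1)$ satisfy $f(u)>0$, and let $m=m_n\to\infty$ with $m_n/n^2\to0$. When first $T\to\infty$ and then $n\to\infty$,
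\begin{equation}\label{eq:clt}
n^{1/2}m^{-1/4}\bigl(\fh(u)-\E\fh(u)\bigr)\xrightarrow{\ \mathcal D\ }\mathcal N\bigl(0,f(u)\psi(u)\bigr).
\end{equation}
If also $n/m_n^{5/2}\to0$, the same holds with $f(u)$ in place of $\E\fh(u)$.
\end{Theo}

\begin{proof}[\bf Proof of Theorem~\ref{t:clt}]
By Theorem~\ref{t:first} and bounded convergence, the left side of \eqref{eq:clt} converges almost surely, as $T\to\infty$, to
\[
\sum_{i=1}^n n^{-1/2}m^{-1/4}\bigl(H_m(u,C_i)-\E\xi_m(u)\bigr).
\]
The summands are independent and centered. By Lemma~\ref{l:var}, the sum of their variances tends to $f(u)\psi(u)$, and they are bounded in absolute value by $\pi\psi(u)(m/n^2)^{1/4}\to0$. Lindeberg's central limit theorem gives \eqref{eq:clt}. By \eqref{eq:bias}, centering at $f(u)$ adds a constant of size $O(n^{1/2}m^{-5/4})$, which tends to zero under the extra condition.
\end{proof}

\begin{rema}
Theorem~2.6 of \cite{F} assumes $m_n/n\to0$. The weaker condition used here is noted in a remark of \cite{F}, and appears for directly observed data in \cite[Theorem~8]{O21}.
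\end{rema}

\section{A complement: the exact integrated variance}\label{sec:exact}

Nothing in Section~\ref{sec:model} or Appendix~\ref{app} depends on this section. We show that the weight $\psi$ is already present, exactly, at finite $m$, $n$ and $T$. Let $\gamma_m:=\Gamma(m+1)/\Gamma(m+\frac12)$.

\begin{prop}\label{p:exact}
Under Assumption~\ref{a1}, let $g$ be either $\ft$ or $\fh$, with $m,n\ge1$ and $T>0$. Then
\[
n\int_0^1\Var g(u)\dd u=\gamma_m\int_0^1\psi(u)\,\E g(u)\dd u-\int_0^1\bigl(\E g(u)\bigr)^2\dd u.
\]
\end{prop}

\begin{proof}[\bf Proof of Proposition~\ref{p:exact}]
Put $l=m-1-k$. The Beta integral and $\Gamma(j+\frac12)=\sqrt\pi\,(2j)!/(4^jj!)$ give
\[
\int_0^1p_k^2=\binom{m-1}k^{2}\frac{(2k)!\,(2l)!}{(2m-1)!},\qquad
\int_0^1p_k\psi=\binom{m-1}k^{2}\frac{2\sqrt\pi\,(2k)!\,(2l)!}{4^m\,((m-1)!)^2}.
\]
The ratio is $\gamma_m/m$ for every $k$. Hence $\int_0^1H_m(u,x)^2\dd u=\gamma_m\int_0^1H_m(u,x)\psi(u)\dd u$ for every $x$. Take expectations with $x=C_1$ or $x=\widehat C^{\mathcal C}_{1,T}$, and use that $g$ is an average of $n$ i.i.d.\ terms.
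\end{proof}

\begin{rema}
Log-convexity of $\Gamma$ gives $m\le\gamma_m^2\le m+\frac12$. Under Assumptions~\ref{a1} and~\ref{a2}, Lemma~\ref{l:bias} gives $\E\ft=f+O(1/m)$ uniformly. Proposition~\ref{p:exact} therefore sharpens \eqref{eq:mise}, without using Lemma~\ref{l:var}, to
\[
\lim_{T\to\infty}\MISE(\fh)=A_f\frac{\sqrt m}n-\frac1n\int_0^1f^2+\frac{B_f}{m^2}+O\Bigl(\frac1{n\sqrt m}\Bigr)+o(m^{-2}).
\]
The value of $\int_0^1p_k^2$ is used in both \cite{F} and \cite{O18}. What we add is its exact comparison with $\int_0^1p_k\psi$.
\end{rema}

\section*{General conclusion}

For a long enough horizon the feasible estimator equals the ideal one, so the sequential theory reduces to the single variable $\xi_m(u)$. Taylor's formula gives its mean. One Fourier integral gives its pointwise variance, its integrated variance and the bound needed for asymptotic normality. The dynamics of the BAJD process enter only through the Poisson law of the jump counts.

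\appendix
\section{Proofs of the two lemmas}\label{app}

Let $m\ge2$ and $u\in[0,1]$, and write $v:=u(1-u)$. Take independent variables $K\sim\operatorname{Binomial}(m-1,u)$ and $V$ uniform on $(0,1)$, and set $X:=(K+V)/m$. Then $X$ has density $H_m(u,\cdot)$, and $H_m(u,X)=mp_K(u)$. Therefore
\begin{equation}\label{eq:rep}
\E\xi_m(u)=\E f(X),\qquad \E\bigl[\xi_m(u)^2\bigr]=m\,\E\bigl[f(X)\,p_K(u)\bigr].
\end{equation}
We have $m(X-u)=S+(V-u)$, where $S:=K-(m-1)u$ is a sum of $m-1$ independent centered variables, each bounded by $1$ and of variance $v$. Thus $\E S^2=(m-1)v$ and $\E S^4\le3(m-1)^2$. Since $\E(V-u)^2=\frac13-v$ and $(S+V-u)^4\le8(S^4+1)$,
\begin{equation}\label{eq:mom}
\E(X-u)=\frac{1-2u}{2m},\qquad
\E(X-u)^2=\frac vm+\frac{\frac13-2v}{m^2}\le\frac1m,\qquad
\E(X-u)^4\le\frac{24}{m^2}.
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{l:bias}]
Given $\varepsilon>0$, choose $\delta>0$ such that $|f''(x)-f''(y)|\le\varepsilon$ whenever $|x-y|\le\delta$. By Taylor's formula, for all $x,u\in[0,1]$,
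\[
\bigl|f(x)-f(u)-f'(u)(x-u)-\tfrac12f''(u)(x-u)^2\bigr|
\le\varepsilon(x-u)^2+\delta^{-2}\|f''\|_\infty(x-u)^4.
\]
Put $x=X$, take expectations, and use \eqref{eq:rep} and \eqref{eq:mom}. This gives
\[
\sup_{u\in[0,1]}\bigl|m\bigl(\E\xi_m(u)-f(u)\bigr)-\beta(u)\bigr|\le\varepsilon+\frac{(1+24\delta^{-2})\|f''\|_\infty}m .
\]
Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{l:var}]
Let $0<u<1$ and $\varphi(t):=\E e^{\ii tK/\sqrt m}=(1-u+ue^{\ii t/\sqrt m})^{m-1}$. Orthogonality of the exponentials gives
\begin{equation}\label{eq:inv}
\sqrt m\,p_k(u)=\frac1{2\pi}\int_{|t|\le\pi\sqrt m}\varphi(t)\,e^{-\ii tk/\sqrt m}\dd t.
\end{equation}
Inserting this in \eqref{eq:rep}, we obtain
\begin{equation}\label{eq:fourier}
\frac{\E[\xi_m(u)^2]}{\sqrt m}=\frac1{2\pi}\int_\R G_m(u,t)\dd t,\qquad
G_m(u,t):=\ind_{\{|t|\le\pi\sqrt m\}}\,\varphi(t)\,\E\bigl[f(X)e^{-\ii tK/\sqrt m}\bigr].
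\end{equation}

For $|t|\le\pi\sqrt m$, the integrand differs from $f(u)|\varphi(t)|^2$ by at most $\E|f(X)-f(u)|$. This tends to zero, because $f$ is bounded and continuous and $X\to u$ in probability by \eqref{eq:mom}. Also
\[
|\varphi(t)|^2=\Bigl(1-4v\sin^2\frac t{2\sqrt m}\Bigr)^{m-1}\longrightarrow e^{-vt^2}.
\]
So $G_m(u,t)\to f(u)e^{-vt^2}$ for every $(u,t)\in(0,1)\times\R$. In the same formula, use $1-y\le e^{-y}$, $m-1\ge m/2$, and $|\sin s|\ge2|s|/\pi$ for $|s|\le\pi/2$. We get
\begin{equation}\label{eq:dom}
|\varphi(t)|\le e^{-vt^2/\pi^2}\quad(|t|\le\pi\sqrt m),\qquad\text{hence}\qquad
|G_m(u,t)|\le\|f\|_\infty\,e^{-vt^2/\pi^2}.
\end{equation}

Now
\[
\frac1{2\pi}\int_\R e^{-vt^2}\dd t=\psi(u),\qquad
\frac1{2\pi}\int_\R e^{-vt^2/\pi^2}\dd t=\pi\psi(u),\qquad
\int_0^1\psi<\infty.
\]
Dominated convergence therefore applies to \eqref{eq:fourier} on $\R$ for fixed $u$, with limit $f(u)\psi(u)$, and on $(0,1)\times\R$, with limit $A_f$. Subtracting $m^{-1/2}(\E\xi_m(u))^2\le m^{-1/2}\|f\|_\infty^2$ changes neither limit. Finally, \eqref{eq:inv} and \eqref{eq:dom} give $\sqrt m\,p_k(u)\le\pi\psi(u)$ for all $k$, which is the stated bound on $\xi_m(u)$.
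\end{proof}

\end{document}
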